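# Quadratic Energy Bounds for Resistive Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermodynamic computers have been proposed as samplers for Bayesian posteriors, with the data stored in resistors and an energy cost per sample nearly linear in the dimension $d$. We prove that Johnson noise rules out this scaling for typical dense problems on a broad class of devices. We consider Bayesian linear and logistic regression with $\Theta(d)$ Gaussian feature vectors. The resistor network may have any topology, exponential size and exponential dynamic range, and may be designed with full knowledge of the data. It is driven through $O(d)$ ports by a nonlinear feedback controller, which stores at most a small constant times $d^2$ bits about the data. The device must either tolerate a small change in its noise covariance or be clocked with $o(d^2)$ readings. With high probability, one sample at a small constant error per coordinate then costs Joule heat $\Omega(d^2)\,k_BT$, however long it takes. A crossbar attains this order. For linear time-invariant circuits we remove the restrictions on ports, storage and range. There the in-band heat per sample, plus a constant times the number of non-resistive components times the time-bandwidth product, is $\Omega(d^2/\ln d)$. Both proofs show that a network which dissipates little can be replaced by one that is too simple to describe the posterior.

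## 1. Introduction

Sampling from a posterior is often the most expensive step of a Bayesian analysis. Even a Gaussian posterior in $d$ dimensions has a covariance with order $d^2$ entries, and a standard digital sampler uses all of them for each sample. Thermodynamic computing [2–4] aims to reduce such costs by letting a noisy physical system do the sampling.

Aifer et al. [1] made this idea concrete for Bayesian inference. Their Gaussian circuit stores the prior and the likelihood in two resistor networks joined by $d$ inductors. They derive a time of $O(\ln d)$ and an energy of $O(d\ln d)$ per sample. The circuit represents only matrices with nonpositive off-diagonal entries, and they suggest transformers or a differential design for the general case. They leave open the energy cost of logistic regression and, more broadly, the limits that thermodynamics places on Bayesian inference. Valiant [5] asks a similar question about polynomial energy savings in physical computation generally.

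Existing lower bounds do not decide whether nearly linear energy is possible. The optimal-transport speed limit [6], applied to thermodynamic computers by Rolandi et al. [7], is of order $d$ divided by the duration for these problems, and it vanishes for slow protocols. The thermal-noise analysis of Agarwal et al. [8] concerns one architecture, the crossbar. Query lower bounds for Gaussian sampling [9] count matrix-vector products and do not address the physical cost of each. None of these excludes a better network, a better encoding of the data, or better feedback.

We show that none of these choices helps, under the assumptions of Section 2. For typical linear and logistic regression problems, a resistive device with $O(d)$ ports needs heat $\Theta(d^2)\,k_BT$ per sample (Theorems 1 and 2). For linear circuits with a bounded time-bandwidth product, adding amplifiers or transformers gains at most a logarithm until their number is of order $d^2/\ln d$ (Theorem 3). Thus a differential design with $O(d)$ ports loses the $d\ln d$ scaling, and a transformer design can keep it only with nearly $d^2$ components. To our knowledge, these are the first superlinear energy lower bounds for posterior sampling that hold for every network topology, encoding and duration.

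The main tool is spectral sparsification [10–12]. If a network is changed by a spectral factor $1\pm\varepsilon$, a controller must spend heat of order $\varepsilon^{-2}$ for each nat of evidence about the change. A device that spends little heat therefore behaves like one built from a sparsifier, and sparsifiers have short descriptions. Their bit complexity was studied in [13]; we use the theorem of Kyng, Luh and Song [12] to avoid a logarithmic loss. For Theorem 3 we sparsify a network inside an active circuit. This extends an idea used for passive graphs in [14, 15], where edges are modified so that the inverse Laplacian is preserved on average.

## 2. Resistive Bayesian Inference

Energy is measured in units of $k_BT$. The prior is $\mathcal N[0,\mathbb I]$ on $\mathbb R^d$. There are $m=\lfloor\alpha d\rfloor$ observations, where $\alpha>0$ is fixed. The feature vectors $x_i\sim\mathcal N[0,\mathbb I/d]$ are independent and form the rows of $X$. The labels $y_i$ are generated from the model, with a true parameter drawn from the prior. We write $\pi$ for the posterior, and $\mu$ and $\Sigma$ for its mean and covariance.

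Given the data, a law $\nu$ of $N$ samples is **$\eta$-accurate** if its Wasserstein distance to $N$ independent posterior samples satisfies

$$\mathcal W_2(\nu,\pi^{\otimes N})\le\eta\sqrt{Nd}.\tag{1}$$

This allows a root-mean-square error $\eta$ per coordinate. It is much weaker than the criterion in [1], which asks for a small error in the whole vector.

### 2.1 Gaussian-Gaussian model and linear regression

Here $y_i\sim\mathcal N[x_i^\top\theta,1]$, so $\pi$ is Gaussian with $\Sigma=(\mathbb I+X^\top X)^{-1}$. For $\alpha\ge1$ this is also a Gaussian-Gaussian posterior, with likelihood covariance $(X^\top X)^{-1}$.

### 2.2 Bayesian logistic regression

Here $y_i\in\{-1,1\}$ has likelihood $\sigma(y_ix_i^\top\theta)$, where $\sigma(s)=1/(1+e^{-s})$. In both models the condition number is bounded with high probability, so our bounds do not come from slow mixing.

### 2.3 Devices

A device consists of a network of linear resistors and a controller. They meet at ports, each of which is a pair of nodes. At port $j$ the controller imposes a signal $u_j$, which is either the voltage or the current. The other quantity is the response. We assume that Kirchhoff's laws give a unique response $Hu$ for each $u$.

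With $D=(H+H^\top)/2$, the Joule power in the resistors is $u^\top Du$. By the multiport Johnson–Nyquist theorem [16], the time-integrated response $Y$ and the mean Joule heat $Q$ satisfy

$$dY=Hu_t\,dt+\mathcal N[0,2D\,dt],\qquad Q=\mathbb E\int u_t^\top Du_t\,dt.\tag{2}$$

The controller chooses $u_t$ from the past of $Y$ and from its own randomness, and after a finite time it outputs $N$ samples. It may be nonlinear, analog or digital, and its computation is free. We assume that the closed loop has a unique strong solution for every network and noise covariance.

The Gaussian circuit of [1] has $2d$ current-driven ports. Its inductors and sources form the controller, and $Q$ is the resistor heat computed there.

We make the following assumptions.

- **Range.** The network has at most $e^d$ resistors, with conductances in $[e^{-d},e^d]$ in a fixed unit. Otherwise it may depend on the data arbitrarily.
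- **Storage.** The controller is selected, using the data, from a list fixed in advance. A list of size $2^b$ corresponds to $b$ bits of data-dependent settings.
- **Readout.** The device is tolerant or clocked, as defined next.

A device is **$\delta$-tolerant** if it remains $\eta$-accurate when the noise covariance $2D$ in (2) is replaced by any $2D'$ with $(1-\delta)D\preceq D'\preceq(1+\delta)D$. In this case $Q$ denotes the supremum of the mean heat over these $D'$. Linear controllers are automatically tolerant, at a small cost in accuracy (Appendix C.3).

A device is **clocked** if it runs in cycles. In each cycle the controller chooses a duration, holds $u$ constant, and reads the increment of $Y$ at every port. We write $r$ for the expected total number of scalar readings.

Assumptions on storage and readout cannot be avoided. A controller with enough storage could hold the posterior itself. A noiseless controller of infinite bandwidth could set $u=0$ and read $D$ from the quadratic variation of $Y$.

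### 2.4 Linear circuits

Our second model has any finite number of resistors, each with its Johnson noise, and at most $n$ other components. Each other component has at most four terminals and obeys linear time-invariant relations. It may contain DC sources and its own independent stationary Gaussian noise. Examples are capacitors, inductors, two-winding transformers, gyrators, negative resistors and noiseless amplifiers. The topology and all component values may depend on the data, with unlimited precision and range.

We assume that the circuit is in a stationary state and that its equations are nonsingular at almost every frequency. A sample consists of $d$ scaled voltages or currents at these components, read through an ideal low-pass filter of bandwidth $B$.

Let $P$ be the net mean power delivered to the resistors at frequencies $|f|\le B$. Let $S(f)$ be the two-sided spectral density of the output fluctuations. We say that the circuit has **correlation time** at most $\tau$ if

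$$S(f)\preceq\tau\mathbb I\qquad(|f|\le B).\tag{3}$$

By the aliasing formula, (3) holds if outputs taken at multiples of $\tau$ are uncorrelated and have covariance at most $\mathbb I$. It also holds for the Gaussian Langevin sampler of [1], with $\tau$ twice its time constant. Thus $P\tau$ measures the heat per sample.

## 3. Complexity

All results hold for both regression models. Probabilities refer to the data, as $d\to\infty$.

### 3.1 Energy Complexity

**Theorem 1.** *Fix $\alpha>0$ and $0<\delta\le1/2$. There are $\eta=\eta(\alpha)>0$ and $c=c(\alpha,\delta)>0$ with the following property. Let $d\le n\le cd^2/\ln d$ and $1\le N\le d$, and fix a list of at most $e^{cd^2}$ controllers. With probability $1-o(1)$, every $\eta$-accurate, $\delta$-tolerant device of Section 2.3 with at most $n$ ports satisfies*

$$Q\ \ge\ c\,N\,\frac{d^3}{n\ln(2n/d)}.\tag{4}$$

*For $\eta$-accurate clocked devices, the same bound holds for $Q+r$ without any tolerance assumption.*

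For $n=O(d)$ the bound is $\Omega(Nd^2)$. Drawing up to $d$ samples together therefore does not lower the order of the cost per sample. The next result shows that this order is correct.

**Theorem 2.** *Fix $\alpha,\eta>0$. With probability $1-o(1)$ there is an $\eta$-accurate device that is both clocked and $\frac12$-tolerant, with $O(d)$ ports, $O(d\ln d)$ stored bits, $r=O(Nd)$ and $Q=O(Nd^2)$.*

The device is a standard differential crossbar, and it shows where the quadratic cost comes from. Matrix entries of size $\pm d^{-1/2}$ cancel in the signal, but they do not cancel in the noise or in the heat. Each node sees a total conductance of order $\sqrt d$. The signal energy must rise by a factor $\sqrt d$ to overcome the noise, and each unit of it produces $\sqrt d$ times more heat. Theorem 1 says that no other network with $O(d)$ ports improves on the product of these two factors.

This does not contradict the estimate in [1] for its restricted class of matrices. It shows that the estimate cannot extend to typical regression posteriors with $O(d)$ ports. Both theorems are proved in Appendix D.

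### 3.2 Circuits with Many Components

The bound (4) weakens as the number of ports grows. For linear circuits we can avoid this loss.

**Theorem 3.** *Fix $\alpha>0$. There are $\eta,c>0$ such that, with probability $1-o(1)$, the following holds for all $n\ge d$. Every linear circuit of Section 2.4 with an $\eta$-accurate sample and correlation time at most $\tau$ satisfies*

$$P\tau+9\,nB\tau\ \ge\ c\,\frac{d^2}{\ln d}.\tag{5}$$

The product $nB\tau$ counts the analog operations performed per sample by the non-resistive components. A Langevin sampler at fixed accuracy needs only $B\tau=O(1)$. Any linear circuit realizing it must therefore have either $\Omega(d^2/\ln d)$ such components or $\Omega(d^2/\ln d)$ heat per sample. The proof is in Appendix E.

### 3.3 Time Complexity

These bounds hold for every duration, so they become time bounds when power is limited. In the setting of Theorem 1, a tolerant device with $O(d)$ ports and bounded mean Joule power per port needs time $\Omega(d)$ per sample. A time of $O(\ln d)$ requires total power $\Omega(d^2/\ln d)$.

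## 4. Conclusion

We have determined the order of the energy needed to sample typical linear and logistic regression posteriors on the resistive devices of Section 2.3 with $O(d)$ ports. It is $d^2\,k_BT$ per sample. A digital Langevin sampler uses the same order of arithmetic operations at the same accuracy. Since a digital operation costs far more than $k_BT$ in practice, a large constant-factor advantage remains possible. We have not optimized the constants in our bounds.

The proof also indicates where an asymptotic advantage could be found. Proposition 7 applies to any statistical model, and says that a law which can be sampled cheaply is close to one with a short description. Structured posteriors may have such descriptions. Hardware with a lossless or nonlinear component for every parameter is also not limited by our heat bounds.

Two questions remain open. The first is whether the logarithm in (5) can be removed. The second is whether a nearly quadratic bound holds for nonlinear controllers with many more than $d$ ports.

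## Appendix A. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $L^+$ for the pseudoinverse. Constants $c,C$ may depend on $\alpha$ and may change from line to line. The dimension $d$ is taken sufficiently large.

To *clip* a matrix at $\rho$ is to replace each singular value $s$ by $\min(s,\rho)$. This is the Frobenius projection onto a convex set, so it does not increase Frobenius distances.

### A.1 Sparsification and counting

**(F1)** [11] Let $L=\sum_eg_eb_eb_e^\top$ have rank $p$, with $g_e\ge0$, and let $0<\gamma<1$. There are new nonnegative weights, at most $Cp/\gamma^2$ of them nonzero, whose matrix $L'$ satisfies $(1-\gamma)L\preceq L'\preceq(1+\gamma)L$.

**(F2)** [12, Theorem 1.4] For vectors $v_e$ and independent, finitely supported real random variables $\xi_e$, some outcome satisfies

$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)v_ev_e^\top\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(v_ev_e^\top)^2\Big\|^{1/2}.$$

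**(F3)** [17, 18] A family of $s\ge k$ real polynomials of degree at most $p$ in $k$ variables has at most $(Cps/k)^k$ sign patterns in $\{-,0,+\}^s$.

### A.2 Strongly log-concave laws

**(F4)** [19] Let $\pi\propto e^{-U}$ with $\nabla^2U\succeq\mathbb I$. The Brascamp–Lieb inequality gives

$$\operatorname{Var}_\pi h\le\mathbb E_\pi[\nabla h^\top(\nabla^2U)^{-1}\nabla h]\le\mathbb E_\pi|\nabla h|^2.$$

The log-Sobolev and Talagrand inequalities give

$$\mathbb E_\pi e^{u^\top(\theta-\mu)}\le e^{|u|^2/2},\qquad \mathcal W_2(\nu,\pi)^2\le\mathbb E_\nu|\nabla\ln(d\nu/d\pi)|^2.$$

The Cramér–Rao inequality gives $\operatorname{Cov}\pi\succeq(\mathbb E_\pi\nabla^2U)^{-1}$.

### A.3 KL divergence

**(F5)** For any event $\mathcal A$, we have $\mathrm{KL}(\nu\|\tilde\nu)\ge\nu(\mathcal A)\ln(1/\tilde\nu(\mathcal A))-\ln2$.

**(F6)** [21] A standard Brownian motion with an added adapted drift $\psi_t$ has KL divergence at most $\frac12\mathbb E\int|\psi_t|^2dt$ from Wiener measure.

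## Appendix B. Analysis of the Posteriors

Define

$$W=\frac md\,\mathbb I-X^\top X.$$

With probability $1-o(1)$ we have $\|X\|\le2+\sqrt\alpha$. On this event $\|W\|\le C$, and (F4) gives $c\mathbb I\preceq\Sigma\preceq\mathbb I$.

For a fixed real matrix $S\succeq0$, the quantity $\operatorname{tr}(X^\top XS)$ is a weighted sum of squared Gaussians. Its lower tail bound [20, Lemma 1] reads

$$\Pr\left[\operatorname{tr}(WS)>2\|S\|_F\sqrt{\alpha t/d}\right]\le e^{-t}.\tag{6}$$

So a fixed covariance of bounded norm has $\operatorname{tr}(WS)\ge cd$ with probability only $e^{-\Omega(d^2)}$. The posterior covariance typically does have this property.

**Lemma 4.** *There is $a=a(\alpha)>0$ such that $\operatorname{tr}(W\Sigma)\ge ad$ with probability $1-o(1)$.*

*Proof for linear regression.* Let $\lambda_j$ be the eigenvalues of $X^\top X$, with mean $\bar\lambda$. By the Marchenko–Pastur law, their mean and variance both converge to $\alpha$ in probability. Up to an error $o_P(d)$, the trace equals

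$$\sum_j\frac{\bar\lambda-\lambda_j}{1+\lambda_j}=\sum_j\frac{(\bar\lambda-\lambda_j)^2}{(1+\lambda_j)(1+\bar\lambda)},$$

which is at least $cd$ with probability $1-o(1)$.

*Proof for logistic regression.* With $v=\operatorname{tr}\Sigma/d$, we have

$$\operatorname{tr}(W\Sigma)=\sum_{i=1}^m\big(v-\operatorname{Var}_\pi(x_i^\top\theta)\big).\tag{7}$$

Let $\pi_i$ be the posterior without observation $i$. It is independent of $x_i$. Let $\mu_i$ be its mean, and put $v_i=\operatorname{tr}\operatorname{Cov}(\pi_i)/d$ and $\beta_i=x_i^\top\mu_i$.

The score of each posterior has mean zero, so $|\mu|$ and $|\mu_i|$ are at most $\|X\|\sqrt m$. Given the other observations, $\beta_i\sim\mathcal N[0,|\mu_i|^2/d]$, so $\beta_i$ is bounded in probability. Also $v_i\in[c,1]$ when $\|X\|\le C$. Since $\ln(d\pi/d\pi_i)$ is $|x_i|$-Lipschitz, (F4) gives $\mathcal W_2(\pi,\pi_i)\le|x_i|$. Hence

$$|\mu-\mu_i|\le|x_i|,\qquad|\sqrt v-\sqrt{v_i}|\le|x_i|/\sqrt d.\tag{8}$$

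We now use the projection argument of [22]. Let $\vartheta,\vartheta'$ be independent centered draws from $\pi_i$. By (F4), both $|\vartheta|^2/d$ and $|\vartheta-\vartheta'|^2/(2d)$ equal $v_i+O(d^{-1/2})$ in $L^2$. For each fixed $t$,

$$\mathbb E_{x_i}\left|\mathbb E_\vartheta e^{\mathrm itx_i^\top\vartheta}-e^{-t^2v_i/2}\right|^2
=\mathbb Ee^{-t^2|\vartheta-\vartheta'|^2/2d}-2e^{-t^2v_i/2}\,\mathbb Ee^{-t^2|\vartheta|^2/2d}+e^{-t^2v_i}\to0.$$

Thus the law of $s=x_i^\top(\theta-\mu_i)$ under $\pi_i$ approaches $\mathcal N[0,v_i]$ weakly, in probability. By (F4) it is sub-Gaussian with parameter $|x_i|^2$. Its law under $\pi$ is obtained by reweighting with $\sigma(y_i(\beta_i+s))$.

Let $v-\Delta(\beta,v)$ denote the variance of the density proportional to $e^{-s^2/2v}\sigma(\beta+s)$. The function $\Delta$ is continuous. It is strictly positive for $v>0$ by the Brascamp–Lieb inequality, because $-\ln\sigma$ has positive second derivative.

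Weak convergence and the tail bound give convergence of the reweighted moments of orders 0, 1 and 2. This convergence is uniform over bounded $\beta_i$ and both labels. Together with (8), it gives

$$v-\operatorname{Var}_\pi(x_i^\top\theta)=\Delta(y_i\beta_i,v_i)+o_P(1).$$

These errors are identically distributed and bounded by $2+|x_i|^2$, so they tend to zero in $L^1$. Their sum in (7) is therefore $o_P(d)$.

Finally, (8) gives

$$\sum_i\beta_i^2\le2\|X\|^2|\mu|^2+2\sum_i|x_i|^4\le Cd$$

with probability $1-o(1)$. At least half of the indices then have $|\beta_i|\le C$, and hence $\Delta(y_i\beta_i,v_i)\ge c$. The other values of $\Delta$ are nonnegative. ∎

The next lemma says that an accurate law is far from every law with a short description.

**Lemma 5.** *There are $\eta,c_0>0$, depending only on $\alpha$, with the following property. Let $N\le d$, and fix a list of at most $e^{c_0d^2}$ laws on $(\mathbb R^d)^N$. With probability $1-o(1)$, every $\eta$-accurate $\nu$ and every listed $\tilde\nu$ satisfy*

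$$\mathrm{KL}(\nu\|\tilde\nu)\ge c_0Nd.$$

*Proof.* Take $k=\lceil2d/N\rceil\le3d/N$ independent batches, and keep the first $2d$ samples. Let $\Theta$ be the $d\times d$ matrix with columns $(\theta_{2j-1}-\theta_{2j})/\sqrt{2d}$. Let $\bar\Theta$ be $\Theta$ clipped at 6, and define the event

$$\mathcal A_X=\{\operatorname{tr}(W\bar\Theta\bar\Theta^\top)\ge ad/2\}.$$

*The event is likely under $\nu$.* Fix data with $\|W\|\le C$ that satisfy Lemma 4. Let $\Theta_*$ be the same matrix built from exact samples. For unit vectors $u,u'$, (F4) shows that $u^\top\Theta_*u'$ is sub-Gaussian with parameter $1/d$. Using $1/4$-nets of the sphere,

$$\Pr[\|\Theta_*\|>6]\le81^de^{-9d/2}=o(1).$$

The quantity $\operatorname{tr}(W\Theta_*\Theta_*^\top)$ has mean $\operatorname{tr}(W\Sigma)\ge ad$. It is a sum of $d$ independent terms of bounded variance, so it exceeds $3ad/4$ with probability $1-o(1)$.

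By (1), there is a coupling with $\mathbb E\|\Theta-\Theta_*\|_F^2\le k\eta^2N\le3\eta^2d$. With probability at least $2/3-o(1)$, the two preceding events hold and $\|\bar\Theta-\Theta_*\|_F\le3\eta\sqrt d$. Then

$$|\operatorname{tr}W(\bar\Theta\bar\Theta^\top-\Theta_*\Theta_*^\top)|\le36\|W\|\eta d.$$

For small $\eta$ this is at most $ad/4$. Hence $\nu^{\otimes k}(\mathcal A_X)\ge1/2$.

*The event is unlikely under every listed law.* For fixed samples, $\|\bar\Theta\bar\Theta^\top\|_F\le36\sqrt d$. By (6), they lie in $\mathcal A_X$ with probability at most $e^{-3c_1d^2}$ over $X$, for some $c_1>0$. If $c_0\le c_1$, then

$$\mathbb E_X\sum_{\tilde\nu}\tilde\nu^{\otimes k}(\mathcal A_X)\le e^{-2c_1d^2}.$$

By Markov's inequality, with probability $1-o(1)$ every term is at most $e^{-c_1d^2}$. Now (F5) gives

$$k\,\mathrm{KL}(\nu\|\tilde\nu)\ge c_1d^2/2-\ln2.$$

The lemma follows with $c_0=c_1/7$. ∎

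## Appendix C. Analysis of the Resistor Network

Eliminating the nodes that are not port terminals leaves an equivalent network on at most $2n$ nodes. Its Laplacian is $L=\sum_eg_eb_eb_e^\top$, where $g_e\ge0$ and $b_e$ is the incidence vector of edge $e$.

Let $a_j$ be the incidence vector of port $j$. The node potentials $\phi$, port voltages $V_j$ and port currents $I_j$ obey

$$L\phi=\sum_ja_jI_j,\qquad V_j=a_j^\top\phi.\tag{9}$$

In particular $u^\top Du=\sum_jV_jI_j=\phi^\top L\phi$. Existence and uniqueness of the response depend only on the ports and on $\ker L$.

### C.1 Short descriptions of networks

**Lemma 6.** *Let $d\le n\le d^2$, $0<\varepsilon\le1/4$ and $M=\lceil640n/\varepsilon^2\rceil$. There is a list of at most*

$$\exp\big(Cn\ln d+M\ln(e+2en^2/M)\big)\tag{10}$$

*networks with the following property. For every network with at most $n$ ports that satisfies the range assumption, some listed network has the same ports and a Laplacian $\tilde L$ with*

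$$(1-\varepsilon)L\preceq\tilde L\preceq(1+\varepsilon)L.\tag{11}$$

*Proof.* There are $e^{O(n\ln d)}$ choices of ports and port types. For a pair $e$ of terminals in the same component, let $R_e=b_e^\top L^+b_e$ be its effective resistance. There are at most $2n^2$ such pairs, and $b_eb_e^\top\preceq R_eL$. The range assumption gives $e^{-2d}\le R_e\le e^{2d}$.

We first describe $L$ coarsely. Apply (F1) with $\gamma=1/2$, and round each nonzero weight up to the form $2^je^{-2d}/(2n^2)$ with $j\ge0$. The result $L_0$ has $O(n)$ edges and satisfies

$$L/2\preceq L_0\preceq3L+L=4L.$$

Each weight takes one of $O(d)$ values, so there are $e^{O(n\ln d)}$ possibilities for $L_0$.

The coarse network determines a step size for every pair,

$$h_e=\frac{\varepsilon^2}{64\,b_e^\top L_0^+b_e},\qquad\text{so that}\qquad\frac{\varepsilon^2}{256}\le h_eR_e\le\frac{\varepsilon^2}{16}.$$

Let $\xi_e$ be independent unbiased roundings of $g_e$ to the adjacent multiples of $h_e$. Then $\operatorname{Var}\xi_e\le g_eh_e$. With $v_e=(L^+)^{1/2}b_e$,

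$$\sum_e\operatorname{Var}(\xi_e)(v_ev_e^\top)^2\preceq\sum_eh_eR_e\,g_ev_ev_e^\top\preceq\frac{\varepsilon^2}{16}\mathbb I.$$

By (F2), some outcome $\tilde g_e=k_eh_e$ satisfies (11). The nonnegative integers $k_e$ obey

$$\sum_ek_e\le\frac{256}{\varepsilon^2}\sum_e\tilde g_eR_e=\frac{256}{\varepsilon^2}\operatorname{tr}(L^+\tilde L)\le M.$$

There are at most $\binom{M+2n^2}{M}\le(e+2en^2/M)^M$ such integer vectors. ∎

### C.2 Heat limits the distinguishability of networks

**Proposition 7.** *Let $\tilde L$ satisfy (11) with $\varepsilon\le1/4$. Let $\tilde\nu$ be the output law when a device's controller is connected to $\tilde L$ in place of $L$.*

*(a) If the device is $\eta$-accurate and $\delta$-tolerant with $\delta\ge2\varepsilon$, there is an $\eta$-accurate law $\nu$ with $\mathrm{KL}(\nu\|\tilde\nu)\le\varepsilon^2Q$.*

*(b) If the device is clocked, its output law $\nu$ satisfies $\mathrm{KL}(\nu\|\tilde\nu)\le\varepsilon^2(Q+r)$.*

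*Proof.* Let $\phi$ solve (9) for $L$ with input $u$, and let $\phi'$ solve it for $\tilde L$ with input $u'$. Let $\Lambda$ be diagonal, with entry $+1$ at voltage-driven ports and $-1$ at current-driven ports. Equation (9) gives Tellegen's identity,

$$\phi'^\top(L-\tilde L)\phi=\sum_j(V_j'I_j-V_jI_j')=u'^\top\Lambda Hu-u^\top\Lambda\tilde Hu'.$$

Applied to two copies of $\tilde L$, this shows that $\Lambda\tilde H$ is symmetric, and hence that $\Lambda\tilde D\Lambda=\tilde D$. The right side therefore equals $u'^\top\Lambda(H-\tilde H)u$.

By (11), the left side has absolute value at most $\sqrt2\,\varepsilon(\phi'^\top\tilde L\phi')^{1/2}(\phi^\top L\phi)^{1/2}$. Replacing $u'$ by $\Lambda u'$, we obtain

$$|u'^\top(H-\tilde H)u|\le\sqrt2\,\varepsilon\,(u'^\top\tilde Du')^{1/2}(u^\top Du)^{1/2}.\tag{12}$$

Since $u'$ is arbitrary,

$$(H-\tilde H)u=(2\tilde D)^{1/2}\psi\qquad\text{with}\qquad|\psi|^2\le\varepsilon^2u^\top Du,\tag{13}$$

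where $\psi$ is linear in $u$. Setting $u'=u$ in (12) and using $2\sinh(x/2)\ge x$ for $x\ge0$ gives

$$e^{-\sqrt2\varepsilon}D\preceq\tilde D\preceq e^{\sqrt2\varepsilon}D.\tag{14}$$

In particular $(1-2\varepsilon)D\preceq\tilde D\preceq(1+2\varepsilon)D$.

For (a), run the original device with noise covariance $2\tilde D$. Its output law $\nu$ is $\eta$-accurate by tolerance. By (13), it follows the closed-loop equation of $\tilde L$, with the drift $\psi_t$ added to the driving Brownian motion. The output is a function of this driving path and of the controller's randomness. So (F6) and data processing give $\mathrm{KL}(\nu\|\tilde\nu)\le\varepsilon^2Q/2$.

For (b), consider a cycle of duration $t$ on $n'$ ports. Given the past, the readings from the two networks have laws $\mathcal N[tHu,2tD]$ and $\mathcal N[t\tilde Hu,2t\tilde D]$. By (13) and (14) these have the same support. Their KL divergence is

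$$\frac t2|\psi|^2+\frac12\sum_j(\rho_j-1-\ln\rho_j)\le\frac{\varepsilon^2}2\,t\,u^\top Du+\varepsilon^2n',$$

where $\rho_j$ are the eigenvalues of $D$ relative to $\tilde D$ on their common range. The chain rule and data processing complete the proof. ∎

### C.3 Linear controllers are tolerant

Suppose the controller is affine in $Y$, with deterministic linear coefficients. Its output is the sum of a Wiener integral of the Johnson noise and an independent term.

Any allowed $D'$ has a factor $D^{1/2}(\mathbb I+K)$ with $\|K\|\le\delta$. Drive both systems with the same Brownian motion. The outputs then differ in $L^2$ by at most $\delta$ times the square root of the total output variance. For an $\eta/2$-accurate device with $\eta\le1$, this difference is at most $2\delta\sqrt{Nd}$.

Such a device is therefore $\eta$-accurate and $\eta/4$-tolerant. The noise contribution to the covariance of $u_t$ is linear and monotone in $D'$, so the mean heat grows by a factor of at most $1+\delta$.

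## Appendix D. Energy Cost of Posterior Sampling

### D.1 Proof of Theorem 1

Take $\eta$ and $c_0$ from Lemma 5. Put

$$\ell=\ln(2n/d),\qquad\varepsilon^2=C_1n\ell/d^2,$$

where $C_1\ge3$ is a constant. The second term in the exponent of (10) is at most $Cd^2(\ln C_1)/C_1$. Choose $C_1$ to make it at most $c_0d^2/3$.

Next choose $c\le c_0/3$ so small that $n\le cd^2/\ln d$ has two consequences. The first term in the exponent of (10) is at most $c_0d^2/3$, and $\varepsilon\le\delta/2$.

Connect every listed controller to every compatible network from Lemma 6. This gives at most $e^{c_0d^2}$ output laws, and the list does not depend on the data. So with probability $1-o(1)$, the conclusion of Lemma 5 holds for it.

On this event, take any device as in the theorem and a listed $\tilde L$ satisfying (11). Lemma 5 and Proposition 7 give

$$c_0Nd\le\mathrm{KL}(\nu\|\tilde\nu)\le\varepsilon^2(Q+r),$$

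with $r$ omitted in the tolerant case. Substituting $\varepsilon$ and decreasing $c$ gives (4). ∎

### D.2 Proof of Theorem 2

Let $K$ be a matrix with $O(d)$ rows and columns and $\|K\|\le C$. To apply it to $z$, drive two input nodes at $\pm z_j$ for each $j$, and hold the output nodes at zero. Connect output $i$ to these two inputs by conductances $\max(\pm K_{ij},0)+d^{-1/2}$.

Every node has total conductance $O(\sqrt d)$. Add a resistor of conductance at least 1 from each output to ground, so that every output has the same total conductance $\rho=C\sqrt d$.

For $s>0$, run one cycle of duration $2\rho/s$. The averaged output currents and the heat are

$$Kz+\mathcal N[0,s\mathbb I],\qquad Q_{\rm cycle}\le Cd\,|z|^2/s.\tag{15}$$

Under any perturbation allowed by $\delta=1/2$, the noise covariance remains at most $2s\mathbb I$.

*Linear regression.* Choose a small constant $s$ with $s\mathbb I\preceq\Sigma$. Take $K=(\Sigma-s\mathbb I)^{1/2}$ and $z\sim\mathcal N[0,\mathbb I]$. Then (15) has law exactly $\mathcal N[0,\Sigma]$, and perturbing the noise moves this law by $O(\sqrt{sd})$. The controller adds $\mu$, stored to precision $1/d$ per coordinate. This takes $O(d\ln d)$ bits, since $|\mu|\le C\sqrt d$ with high probability.

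*Logistic regression.* Absorb the labels into the rows of $X$, and build crossbars for $X$ and $X^\top$. Two cycles evaluate

$$\nabla U(\theta)=\theta-X^\top\sigma(-X\theta)$$

with mean squared error at most $Csd$. Starting at zero, the controller runs the Langevin algorithm with a small step $h$.

With exact gradients, the Wasserstein error after $k$ steps is at most $C\big((1-h)^k+\sqrt h\big)\sqrt d$ [23, Theorem 1]. The exact update contracts distances by $1-h$, so the gradient errors add at most $C\sqrt{sd}$. Constants $s,h,k$ depending only on $\alpha$ and $\eta$ therefore suffice.

In both models a sample takes $O(1)$ cycles, each with $\mathbb E|z|^2=O(d)$. Equation (15) gives heat $O(d^2)$. Independent repetition gives $N$ samples. ∎

## Appendix E. Energy Cost of Linear Circuits

### E.1 The circuit at one frequency

Eliminate the nodes that touch only resistors. This preserves the terminal behavior, including the noise and the net power. It leaves a Laplacian $L=\sum_eg_eb_eb_e^\top$ of rank at most $4n$.

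Let $z$ collect the at most $8n$ terminal potentials and currents, and pad each $b_e$ with zeros. At frequency $f$, the fluctuations obey

$$(A+L)z=F\zeta+\sum_e\sqrt{2g_e}\,b_e\xi_e,\qquad\text{output}=Oz.$$

Here $\zeta$ and $\xi$ are independent noises of unit spectral density. The complex matrices $A,F,O$ have $O(n)$ rows, columns and nonzero entries.

With $Z=(A+L)^{-1}$, put

$$S=OZ(FF^*+2L)Z^*O^*,\qquad q=\operatorname{tr}\big[LZ(FF^*+2L)Z^*\big].$$

The current through edge $e$ is $g_eb_e^\top z-\sqrt{2g_e}\,\xi_e$. The spectral density of the net power is therefore $p=q-2\operatorname{Re}\operatorname{tr}(LZ)$. Since

$$|\operatorname{tr}(LZ)|\le\sqrt{4n}\,\|L^{1/2}ZL^{1/2}\|_F\le\sqrt{2nq},$$

we have $p\ge q/2-4n$. DC power is nonnegative, so

$$\int_{-B}^B(q+n)\,df\le2P+18nB.\tag{16}$$

### E.2 Sparsifying an active circuit

Say that a matrix has *complexity* at most $M$ if it equals $O\tilde A^{-1}\Phi$, where each of the three complex matrices has at most $M$ rows, columns and nonzero entries.

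**Lemma 8.** *For $0<\gamma\le1/2$ there are matrices $G$ and $\tilde G$ such that*

$$(1-\gamma)S\preceq GG^*\preceq(1+\gamma)S,\qquad\|\tilde G-G\|_F\le2\gamma\|G\|_F,$$

*and $\tilde G$ has complexity at most $C(q+n)/\gamma^2$.*

*Proof.* We first sparsify the noise. Take $L'=\sum_eg'_eb_eb_e^\top$ from (F1). Let $\Phi$ consist of $F$ and the nonzero columns $\sqrt{2g_e'}\,b_e$, and set $G=OZ\Phi$. The first assertion follows, and $\Phi\Phi^*\succeq L$. We may assume $G\ne0$. Put

$$E=q+n,\qquad\lambda=E/\|G\|_F^2.$$

We now hold $\Phi$ and $G$ fixed and vary the conductances $g_e$, allowing complex values. For the current values, let $Z=(A+\sum_eg_eb_eb_e^\top)^{-1}$, and let $\Psi$ have rows $|g_e|^{1/2}b_e^\top$. Define

$$\mathcal T=\begin{pmatrix}\Psi Z\Psi^\top&\Psi Z\Phi\\ \sqrt\lambda\,OZ\Psi^\top&\gamma^{-1}\sqrt\lambda\,(OZ\Phi-G)\end{pmatrix},\qquad V=\|\mathcal T\|_F^2.$$

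Initially the four blocks contribute at most $q/2$, $3q/2$, $E$ and $0$. Thus $V\le3E$.

*Choosing an edge.* Suppose that $k\ge k_0:=1000E/\gamma^2$ conductances are nonzero and that $V\le4E$. Let $\ell_e$ and $\ell_e'$ be the squared norms of row $e$ and column $e$ of $\mathcal T$. Let $\kappa_e=g_eb_e^\top Zb_e$, so that $|\kappa_e|=|\mathcal T_{ee}|$.

The upper left block has rank at most $4n$. Bounding its diagonal by its nuclear norm gives $\sum_e|\kappa_e|\le\sqrt{4nV}\le4E$. Some edge with $g_e\ne0$ therefore has

$$\ell_e+\ell_e'+|\kappa_e|\le\rho:=12E/k\le1/4.$$

*Two moves.* Write $\kappa=\kappa_e$, and consider

$$g_e\mapsto0\qquad\text{and}\qquad g_e\mapsto g_e\,\frac{2-2\kappa}{1-2\kappa}.$$

By the Sherman–Morrison formula, both moves preserve invertibility. They give, respectively,

$$Z\mapsto Z\pm\frac{g_e}{1-\kappa}\,Zb_eb_e^\top Z.$$

We bound the change of $V$, averaged over the two moves, in three parts.

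- An entry $\mathcal T_{ij}$ outside row and column $e$ changes by opposite amounts, of modulus at most $\frac4{3\gamma}|\mathcal T_{ie}||\mathcal T_{ej}|$. These entries add at most $2\rho^2/\gamma^2$ on average.
- The off-diagonal entries of row and column $e$ vanish under the first move. Under the second, their squared moduli are multiplied by $2|1-2\kappa|/|1-\kappa|\le2(1+2\rho)$. They add at most $2\rho^2$ on average.
- The diagonal entry has modulus $0$ or $2|\kappa|$ after the move. It adds at most $\rho^2$ on average.

The average increase of $V$ is thus at most $3\rho^2/\gamma^2=432E^2/(\gamma^2k^2)$.

*Termination.* Consider the potential

$$J=V-Ek_0/k.$$

One move lowers $k$ by one and the other leaves it unchanged. So the term $-Ek_0/k$ falls on average by at least $500E^2/(\gamma^2k^2)$. One of the two moves therefore lowers $J$ by at least $68E^2/(\gamma^2k^2)$.

Make such a move whenever $k\ge k_0+1$. After each move, $V=J+Ek_0/k\le3E+E$, so the argument can be repeated. The number $k$ never increases and $J\ge-E$, so the process stops.

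At the end, $k<k_0+1$ and $V\le4E$. The matrix $\tilde G=OZ\Phi$ has the required complexity. The lower right block of $\mathcal T$ gives

$$\|\tilde G-G\|_F^2\le4E\gamma^2/\lambda=4\gamma^2\|G\|_F^2.\qquad∎$$

### E.3 Simple circuits do not correlate with the data

**Lemma 9.** *Fix $0<\gamma\le1/2$. With probability $1-o(1)$, the following holds for every integer $M\ge d$. If $G$ has $d$ rows, and $\|G-\tilde G\|_F\le2\gamma\|G\|_F$ for some $\tilde G$ of complexity at most $M$, then*

$$\operatorname{tr}(WGG^*)\le C\sqrt{\frac{M\ln d}d}\,\|G\|\,\|G\|_F+C\gamma\|G\|_F^2.$$

*The constant $C$ does not depend on $\gamma$.*

*Proof.* For $M>d^2$ the bound follows from $\|W\|\le C$ and $\|G\|_F\le\sqrt d\,\|G\|$. So let $M\le d^2$. Scale to make $\|G\|_F=1$, which gives $\|\tilde G\|_F\le2$. Pad both matrices with zeros to $M$ columns.

There are $d^{O(M)}$ choices of sizes and sparsity patterns for the three factors of $\tilde G$. For each choice, the real and imaginary parts of the entries of $\tilde G$ are polynomials divided by $|\det\tilde A|^2$. These polynomials have degree $O(M)$ in at most $6M$ real variables.

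Compare each part with every multiple of $d^{-2}$ in $[-2,2]$. By (F3), these comparisons have $d^{O(M)}$ possible outcomes. Two matrices with the same outcome differ by at most $2d^{-1/2}\le\gamma$ in Frobenius norm.

Choose one representative of Frobenius norm at most 2 for each outcome. Clip it at each power of two $\rho\in[d^{-1/2},1]$. This gives $d^{O(M)}$ matrices $G_0$, chosen independently of the data. Each has

$$\operatorname{Re}(G_0G_0^*)\succeq0,\qquad\|\operatorname{Re}(G_0G_0^*)\|_F\le2\rho.$$

Apply (6) with $t=CM\ln d$, and take a union bound over all $G_0$ and $M$. With probability $1-o(1)$, all of them satisfy

$$\operatorname{tr}(WG_0G_0^*)\le C\rho\sqrt{M\ln d/d}.$$

Given $G$, choose such a $\rho$ in $[\|G\|,2\|G\|]$. Clipping at $\rho$ fixes $G$, so the clipped representative of $\tilde G$ is within $3\gamma$ of $G$. The two traces differ by at most $C\gamma$. ∎

### E.4 Proof of Theorem 3

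Apply Lemmas 8 and 9 at each frequency. The matrix $S-GG^*$ has nuclear norm at most $\gamma\operatorname{tr}S$, and $\|G\|^2\le2\tau$ by (3). Hence, for almost every $|f|\le B$,

$$\operatorname{tr}(WS)\le\frac C\gamma\sqrt{\frac{(q+n)\,\tau\,(\ln d)\operatorname{tr}S}{d}}+C\gamma\operatorname{tr}S.\tag{17}$$

The sample has covariance $\Sigma'=\int_{-B}^BS\,df$. Couple it optimally with a posterior draw and center both. For $\eta\le1$, accuracy gives

$$\operatorname{tr}\Sigma'\le4d,\qquad|\operatorname{tr}W(\Sigma'-\Sigma)|\le3\|W\|\eta d.$$

For small $\eta$, Lemma 4 then gives $\operatorname{tr}(W\Sigma')\ge ad/2$.

Integrate (17), using the Cauchy–Schwarz inequality and (16):

$$\frac{ad}2\le\frac C\gamma\sqrt{(P+9nB)\,\tau\ln d}+C\gamma d.$$

Choose the constant $\gamma$ so that $C\gamma\le a/4$. Rearranging gives (5). ∎
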